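# Acceleration of the two-cuts proximal bundle method by proximity control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TwoCuts variant of the adaptive generic proximal bundle method stores one aggregate cut and one new cut, and adjusts its prox stepsize. We ask how much a stepsize rule can gain when this bundle update is left untouched. We give a parameter-free rule that alternates long and short stepsizes and uses a simple descent test. It attains the optimal complexity $O(\sqrt{L/\mu}\log(1/\varepsilon))$ on smooth strongly convex problems. On convex problems with a bounded solution set, it attains the optimal order for hybrid and Hölder smoothness, up to an additive constant independent of $\varepsilon$. No extrapolated point is used: every trial point is the exact solution of the usual two-cuts subproblem.

## 1. Introduction

The Adaptive GPB method of Guigues, Monteiro, Tran and Henarejos [1] doubles and halves its prox stepsize according to observed progress. This removes the need to know the problem constants, but the complexity bound has the same order as for a well-chosen fixed stepsize. On smooth problems, that is the order of gradient descent. This paper asks whether adapting the stepsize can improve the order itself. We show that for the TwoCuts model of [1] it can give full acceleration.

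We work in Euclidean $\mathbb R^n$ and write $\operatorname{Log}t:=\log_2(2+t)$. The notation $O(\cdot)$ hides absolute constants only. A *cut* is an affine function $A\le f$, and its *error* at $c$ is $f(c)-A(c)$. We consider
$$f_*:=\min\{f(x):x\in\mathbb R^n\},\tag{1}$$
which is the problem of [1] without a composite term, under the following conditions:

- **(A1)** $f:\mathbb R^n\to\mathbb R$ is convex, and an oracle returns $f(x)$ and some $f'(x)\in\partial f(x)$;
- **(A2)** the solution set $X^*$ is nonempty and bounded;
- **(A3)** for some $M,L\ge0$, we have $\|f'(u)-f'(v)\|\le 2M+L\|u-v\|$ for all $u,v$.

Any pair $(M,L)$ satisfying (A3) is called *admissible*. We set $\ell_f(\cdot;x):=f(x)+\langle f'(x),\cdot-x\rangle$ and $\Delta_0:=f(x_0)-f_*$, where $x_0$ is the initial point.

An iteration of a two-cuts method calls the oracle at
$$x=\operatorname*{argmin}_u\Big\{\max\{A(u),\ell(u)\}+\frac1{2\lambda}\|u-c\|^2\Big\}.\tag{2}$$
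Here $A$ is the aggregate cut of the previous subproblem and $\ell$ is the newest linearization. The prox-center $c$ then either moves to $x$ or stays where it is. The designer chooses only $\lambda$, the test for moving the center, and the times at which the model is reset to $\ell_f(\cdot;c)$. The choice of $\lambda$ is known as proximity control [2].

For proximal bundle methods that query the solution of their subproblem and do not extrapolate the center, the best bounds we know on smooth problems are of order $L/\varepsilon$ and $(L/\mu)\log(1/\varepsilon)$ [1, 3, 4, 5]. Accelerated bundle methods add a Nesterov-type sequence of points [6, 7, 8, 9]. Liao and Zheng [5] ask whether the classical method can reach the universal accelerated rate of [10], and they expect this to need more than the standard bundle update.

We show that the standard update suffices once the three choices above are made suitably. For $\mu$-strongly convex $f$, the main terms of our bound are
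$$\sqrt{\frac L\mu}\,\log\frac{\Delta_0}{\varepsilon}+\frac{M^2}{\mu\varepsilon}.$$
For convex $f$ whose initial sublevel set has diameter $D$, they are
$$D\sqrt{\frac L\varepsilon}+\frac{M^2D^2}{\varepsilon^2}.$$
These are the orders of the classical lower bounds [11]. The method does not know $M$, $L$, $\mu$, $D$ or $f_*$. For comparison, predetermined stepsizes accelerate gradient descent only to the rate $k^{-\log_2(1+\sqrt2)}$ [12, 13].

Several ingredients come from earlier work. Combining subgradients by a minimum-norm rule is due to Wolfe [14] and Lemaréchal [15]. Using a point between the incumbent and a model minimizer underlies accelerated methods such as [6, 16]. Our main loop follows the guess-and-check idea of [8, 17].

The closest method is ELENCHUS [18]. It queries along the aggregate slope and lengthens or shortens that step after serious or null iterations. However, it uses a specially designed aggregation weight and moves its center by an extra proximal-gradient step. The new point here is that acceleration is obtained although (2) dictates both the weight and the trial point.

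Section 2 describes the method, Section 3 proves its complexity, and Section 4 concludes. One elementary lemma is proved in Appendix A.

## 2. Long-short TwoCuts

The method has three layers: the usual bundle step, a subroutine that chooses its stepsizes, and a main loop that tunes one parameter of the subroutine.

### 2.1. Bundle step

Let $a,g$ be the slopes of $A,\ell$, and let $e,\tilde e$ be their errors at $c$. For $A_\theta:=(1-\theta)A+\theta\ell$, the minimum of $A_\theta+\|\cdot-c\|^2/(2\lambda)$ equals $f(c)-\lambda q(\theta)/2$, where
$$q(\theta):=\|a+\theta(g-a)\|^2+\frac2\lambda\big(e+\theta(\tilde e-e)\big).$$
The dual of (2) therefore minimizes $q$ over $[0,1]$. If $g\ne a$, its solution is
$$\theta=\operatorname{proj}_{[0,1]}\frac{\langle a-g,a\rangle-(\tilde e-e)/\lambda}{\|g-a\|^2}.\tag{3}$$
For an optimal $\theta$, the aggregate cut $A^+:=A_\theta$ satisfies
$$x=c-\lambda\nabla A^+,\qquad A^+(x)=\max\{A(x),\ell(x)\},\qquad q(\theta)\le q(0)-\|\nabla A^+-a\|^2.\tag{4}$$
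The last relation holds because $q$ is quadratic and $\theta q'(\theta)\le0$.

> **Bundle step BS($\lambda$)**, acting on $(c,A,\ell)$
>
> 1. Solve (2), call the oracle at $x$, and set $(A,\ell)\leftarrow(A^+,\ell_f(\cdot;x))$.
> 2. If $f(x)+\|x-c\|^2/(2\lambda)\le f(c)$, set $c\leftarrow x$ and call the step *serious*. Otherwise call it *null*.

Step 1 is the TwoCuts update of [1, 3]. The aggregate cut is kept when the center moves. This is compatible with [1], which only requires the model at a new center to dominate the linearization there.

### 2.2. Long-short subroutine

> **Subroutine**
>
> 0. **Input:** $c\in\mathbb R^n$, $\delta>0$, $\Lambda>0$ and $\bar\lambda\ge8\Lambda$. Set $A=\ell=\ell_f(\cdot;c)$ and $B=\delta$.
> 1. *(Long step.)* Perform BS($\bar\lambda$) and let $a=\nabla A$. If the step is serious or $\Lambda\|a\|^2\le B$, **stop** and output $c$, $\bar\lambda$ and $W=\max\{B,\Lambda\|a\|^2\}$.
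> 2. *(Short step.)* Set $\lambda=\delta/\|a\|^2$. If $\ell(c-\lambda a)>A(c-\lambda a)$, declare the round *blocked* and double $\bar\lambda$. Otherwise perform BS($\lambda$), and declare the round *serious* or *null* according to that step.
> 3. If the round is serious, set $\delta\leftarrow4\delta$. Otherwise set $\delta\leftarrow\delta/2$. Then set $B\leftarrow B+\delta$ and go to step 1.

A *round* is one pass through these steps, and a *cycle* is one call of the subroutine. Null and blocked rounds are called *failed*. In a round that is not blocked, $q'(0)\ge0$ for the short step. That step therefore goes to $c-\lambda a$ and leaves $A$ unchanged.

*Remark on the two stepsizes.* By (3), a long step nearly selects the shortest convex combination of the two slopes. Its trial point is far away, so the resulting cut tends to be inactive near $c$. The short step then searches along the aggregate slope without disturbing it. This slope survives serious steps, so the work of null steps accumulates over the whole cycle.

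### 2.3. Main loop

> **Main loop**
>
> 0. **Input:** $x_0$, $\lambda_0>0$ and $\varepsilon>0$. Set $\hat x_0=x_0$, $\Lambda=\lambda_0$, $\bar\lambda=8\lambda_0$, $W_0=0$, $U=+\infty$ and $k=1$.
> 1. Call the subroutine with input $\big(\hat x_{k-1},\ W_{k-1}/4+\varepsilon/24,\ \Lambda,\ \max\{\bar\lambda,8\Lambda\}\big)$. Let $(\hat x_k,\bar\lambda,W_k)$ be its output.
> 2. Set $U\leftarrow\min\{U-W_k,\,170W_k\}$. If $U<0$, set $\Lambda\leftarrow2\Lambda$ and $U\leftarrow+\infty$.
> 3. Set $k\leftarrow k+1$ and go to step 1.

A *stage* is a maximal sequence of cycles with the same $\Lambda$. Throughout the method, $f(c)$ never increases and $\bar\lambda$ never decreases.

## 3. Complexity analysis

This section proves Theorem 3.6 in four steps:

- (i) estimate the effect of one round on the aggregate cut;
- (ii) bound the length of a cycle, apart from certain exceptional rounds;
- (iii) bound the number of cycles;
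- (iv) count the exceptional rounds.

Condition (A3) enters only through the next lemma, which is proved in Appendix A.

**Lemma 3.1.** *Let $(M,L)$ be admissible.*

*(a) For all $u,v$, we have $f(u)\le\ell_f(u;v)+2M\|u-v\|+\frac L2\|u-v\|^2$.*

*(b) If two cuts have slopes $g_1,g_2$ and errors $e_1,e_2$ at the same point, then $\|g_1-g_2\|\le2M+2\sqrt{L(e_1+e_2)}$.*

Fix a cycle. Let $c_i,\delta_i,\bar\lambda_i$ and $B_i=\delta_1+\dots+\delta_i$ be the values at the start of round $i$, and put $B_0=0$. Let $A_i$ be the aggregate cut produced by the long step of that round. Define
$$a_i=\nabla A_i,\qquad e_i=f(c_i)-A_i(c_i),\qquad s_i=\|a_{i+1}-a_i\|.$$
A round is *complete* if it does not stop in step 1. In a complete round the long step is null, and
$$B_i<\Lambda\|a_i\|^2,\qquad \lambda_i:=\frac{\delta_i}{\|a_i\|^2}<\Lambda\le\frac{\bar\lambda_i}8.\tag{5}$$
We write $y_i=c_i-\lambda_ia_i$.

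For a failed round, let $\ell_i$ be the newest cut at its end. This cut was computed at $y_i$ if the round is null, and at $c_i-\bar\lambda_ia_i$ if it is blocked. Let $g_i$ be its slope and $\tilde e_i$ its error at $c_i$, and set
$$r_i=\frac{\langle a_i-g_i,a_i\rangle}{\|a_i\|^2},\qquad \sigma_i=\frac{\|g_i-a_i\|}{r_i}.$$

**Lemma 3.2.** *The following statements hold.*

*(a) In a failed round, $r_i>1/2$, $\ \tilde e_i-e_i\le r_i\delta_i$ and $\|a_i\|\le\sigma_i$.*

*(b) In every round, $e_i\le f(c_1)-A_i(c_i)\le B_{i-1}$.*

*(c) In a failed round, $s_i\ge\|a_i\|^2/(2\sigma_i)$ and $\sigma_i^2\le64(M^2+LB_i)$.*

*Proof.* (a) The cut $\ell_i$ comes from a null step to a point $x=c_i-ta_i$ with stepsize $t$. Hence
$$f(c_i)\ge\ell_i(c_i)=f(x)+t\langle g_i,a_i\rangle>f(c_i)-\tfrac t2\|a_i\|^2+t\langle g_i,a_i\rangle,$$
which gives $r_i>1/2$. In both kinds of failed round we have $\ell_i(y_i)\ge A_i(y_i)$, and this is the second inequality. The third follows from Cauchy–Schwarz.

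(b) We have $A_1(c_1)=f(c_1)\ge f(c_i)$. It therefore suffices to prove $A_{i+1}(c_{i+1})\ge A_i(c_i)-\delta_i$ for each complete round.

After a serious round, $c_{i+1}=y_i$. Both cuts of the model are at least $A_i(y_i)=A_i(c_i)-\delta_i$ at this point, so their convex combination $A_{i+1}$ is too.

After a failed round, the center is unchanged and the decrease equals $\theta(\tilde e_i-e_i)$, where $\theta$ is the weight of the next long step. If $\tilde e_i\le e_i$ there is nothing to prove. Otherwise (3) and (a) give
$$\theta(\tilde e_i-e_i)\le\frac{r_i\|a_i\|^2}{\|g_i-a_i\|^2}\,r_i\delta_i=\frac{\|a_i\|^2}{\sigma_i^2}\,\delta_i\le\delta_i.$$

(c) By (a) and (5), the numerator in (3) for the next long step is at least $r_i\|a_i\|^2(1-\lambda_i/\bar\lambda_{i+1})\ge\frac78r_i\|a_i\|^2$. Thus
$$s_i=\theta\|g_i-a_i\|\ge\min\Big\{r_i\sigma_i,\ \frac{7\|a_i\|^2}{8\sigma_i}\Big\}\ge\frac{\|a_i\|^2}{2\sigma_i}.$$
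Lemma 3.1(b) and (a) give
$$\|g_i-a_i\|^2\le8M^2+8L(2e_i+r_i\delta_i).\tag{6}$$
Divide by $r_i^2$, and use $r_i>1/2$ and $e_i+\delta_i\le B_i$. ∎

Acceleration comes from replacing $B_i$ in part (c) by the single term $\delta_i$. Call round $i$ *productive* if rounds $i$ and $i+1$ are both null, or if round $i$ is blocked and $\tilde e_i\ge2e_i$. A blocked round with $\tilde e_i<2e_i$ is called *exceptional*.

**Lemma 3.3.** *A productive round satisfies*
$$s_i\ge\frac{\|a_i\|}4\qquad\text{or}\qquad s_i^2\ge\frac{\|a_i\|^4}{256(M^2+L\delta_i)}.\tag{7}$$

*Proof.* If the round is blocked, then $e_i\le\tilde e_i-e_i\le r_i\delta_i$. By (6), $\sigma_i^2\le32M^2+48L\delta_i$. Lemma 3.2(c) then gives the second alternative.

Now let rounds $i$ and $i+1$ be null, and suppose that $s_i<\|a_i\|/4$. Write $c=c_i=c_{i+1}$ and $b=a_{i+1}$. Then $\|b\|^2\ge\|a_i\|^2/2$, so
$$\lambda_{i+1}=\frac{\delta_i}{2\|b\|^2}\le\lambda_i.$$
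The step to $c-\lambda_{i+1}b$ is null, and difference quotients of a convex function are nondecreasing. Therefore $w:=c-\lambda_ib$ satisfies
$$f(w)>f(c)-\tfrac12\lambda_i\|b\|^2.$$

Let $z=c-\bar\lambda_{i+1}b$ be the trial point of the long step in round $i+1$. By (4),
$$\ell_i(z)\le A_{i+1}(z)\le f(c)-\bar\lambda_{i+1}\|b\|^2.$$
Also $\ell_i(c)\le f(c)$, and $w$ lies on the segment $[c,z]$. Interpolating gives $\ell_i(w)\le f(c)-\lambda_i\|b\|^2$.

Since $\ell_i=\ell_f(\cdot;y_i)$ and $\|w-y_i\|=\lambda_is_i$, Lemma 3.1(a) yields
$$\tfrac14\lambda_i\|a_i\|^2\le\tfrac12\lambda_i\|b\|^2<f(w)-\ell_i(w)\le2M\lambda_is_i+\tfrac L2\lambda_i^2s_i^2.$$
Hence $16Ms_i\ge\|a_i\|^2$ or $4L\delta_is_i^2\ge\|a_i\|^4$. Either inequality implies the second alternative. ∎

We can now summarize one cycle.

**Proposition 3.4.** *Every cycle stops. Suppose that it has $N$ complete rounds, of which $E$ are exceptional, and that it outputs $c^{\rm out}$ and $W$. Then:*

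*(a) $\delta_1\le W\le14\big(f(c_1)-f(c^{\rm out})\big)+2\delta_1$;*

*(b) $f(c_1)-f_*\le W+\operatorname{dist}(c_{N+1},X^*)\sqrt{W/\Lambda}$;*

*(c) $N\le6E+2\log_2(W/\delta_1)+O\big(1+\sqrt{L\Lambda}+M^2\Lambda/W\big)$;*

*(d) for each $\sigma>0$, at most $1+O(\sigma^2\Lambda/W)$ failed rounds have $\|g_i-a_i\|\le\sigma$.*

*Proof.* At first, let $N\ge1$ be any index such that rounds $1,\dots,N$ are complete. Each of them satisfies
$$\delta_i\le14\big(f(c_i)-f(c_{i+1})\big)+2(\delta_i-\delta_{i+1}).$$
Indeed, a serious round decreases $f$ by at least $\delta_i/2$ and has $\delta_{i+1}=4\delta_i$, while a failed round has $\delta_{i+1}=\delta_i/2$. Summing gives
$$B_{N+1}\le14\big(f(c_1)-f(c_{N+1})\big)+2\delta_1.\tag{8}$$

*A potential.* For $1\le i\le N+1$, let
$$Q_i=\|a_i\|^2+\frac2{\bar\lambda_i}\,(e_i+B_N-B_{i-1}).$$
The error of $A_i$ at $c_{i+1}$ is at most $e_i+\delta_i$, and $\bar\lambda_{i+1}\ge\bar\lambda_i$. The last relation in (4), applied to the long step of round $i+1$, therefore gives $Q_{i+1}\le Q_i-s_i^2$.

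By (5), $Q_i\ge Q_N>B_N/\Lambda$ for $i\le N$. By Lemma 3.2(b), the second term of $Q_i$ is at most $B_N/(4\Lambda)$. Consequently,
$$\|a_i\|^2\ge\tfrac34Q_i\quad(i\le N),\qquad\sum_{i<N}\frac{s_i^2}{\|a_i\|^4}\le2\sum_{i<N}\Big(\frac1{Q_{i+1}}-\frac1{Q_i}\Big)\le\frac2{Q_N}.\tag{9}$$
By Lemma 3.2(c), for each $\sigma>0$ at most $8\sigma^2/Q_N$ failed rounds $i<N$ have $\sigma_i\le\sigma$.

*Termination.* Let $n_s$ and $n_f$ count the serious and failed rounds among the first $N$. Since $\delta_{N+1}=2^{2n_s-n_f}\delta_1$,
$$N=3(n_f-n_s)+2\log_2(\delta_{N+1}/\delta_1).\tag{10}$$
Taking $\sigma^2=64(M^2+LB_N)$ above gives $n_f\le1+O(M^2\Lambda/\delta_1+L\Lambda)$. By (8), $\delta_{N+1}$ is also bounded independently of $N$. So the cycle stops.

From now on, $N$ is the total number of complete rounds. Note that (8) also holds for $N=0$.

*Parts (a) and (b).* Clearly $W\ge\delta_1$. If $W=B_{N+1}$, the upper bound in (a) follows from (8). Otherwise the last long step is serious, and it decreases $f$ by at least $\bar\lambda_{N+1}\|a_{N+1}\|^2/2\ge4W$.

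For (b), evaluate $A_{N+1}\le f$ at the solution nearest to $c_{N+1}$. Lemma 3.2(b) gives
$$f_*\ge f(c_1)-B_N-\|a_{N+1}\|\operatorname{dist}(c_{N+1},X^*).$$
It remains to use $B_N\le W$ and $\|a_{N+1}\|^2\le W/\Lambda$.

*Parts (c) and (d).* Both are trivial if $N=0$. Otherwise $B_{N+1}\le5B_N<5\Lambda Q_N$ and $\|a_{N+1}\|^2\le Q_{N+1}\le Q_N$. Hence
$$1/Q_N\le5\Lambda/W.\tag{11}$$
Since $\sigma_i\le2\|g_i-a_i\|$, the count following (9) proves (d).

We next count the productive rounds $i<N$. In each one satisfying the first alternative of (7), we have $Q_{i+1}\le\frac{61}{64}Q_i$. At the first such round, $Q_i\le\frac43\sigma_i^2=O(M^2+LB_N)$. Their number is thus $O(\operatorname{Log}(M^2/Q_N+L\Lambda))$.

Let $J$ be the set of the remaining ones. By Cauchy–Schwarz, (7) and (9),
$$|J|^2\le\sum_{i\in J}(M^2+L\delta_i)\sum_{i\in J}\frac1{M^2+L\delta_i}\le\frac{512\,(|J|M^2+LB_N)}{Q_N}.$$
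Since $B_N<\Lambda Q_N$, this gives $|J|=O(M^2/Q_N+\sqrt{L\Lambda})$. By (11), the total number $m$ of productive rounds is $O(1+\sqrt{L\Lambda}+M^2\Lambda/W)$.

A null round that is not productive is either round $N$ or is followed by a serious or blocked round. Every blocked round is productive or exceptional. Hence $n_f-n_s\le2(m+E)+1$. Substituting this in (10) and using $\delta_{N+1}\le W$ proves (c). ∎

We turn to the main loop. Let $0<\varepsilon<\Delta_0$ and $\Delta_k=f(\hat x_k)-f_*$. Below we consider only the cycles with $\Delta_{k-1}>\varepsilon$, which form an initial segment.

The set $S_0=\{x:f(x)\le f(x_0)\}$ contains all centers and is bounded by (A2). Fix
$$D\ge\max\{\operatorname{diam}S_0,\ \sqrt{\lambda_0\Delta_0}\}.$$
When $f$ is strongly convex, $\mu$ denotes any strong convexity modulus with $0<\mu\le1/\lambda_0$.

**Lemma 3.5.** *The following statements hold.*

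*(a) For each $w>0$, a stage has at most $341$ cycles with $w\le W_k<2w$.*

*(b) A cycle $k$ with parameter $\Lambda$ satisfies $\varepsilon/24\le W_k\le30\Delta_0$ and $\Lambda W_k\le60D^2$.*

*(c) If $f$ is $\mu$-strongly convex, every cycle has $\Lambda\le3/\mu$.*

*Proof.* Before a possible reset, the value of $U$ after cycle $k$ is
$$\min_j\Big\{170W_j-\sum_{j<i\le k}W_i\Big\},$$
where $j\le k$ ranges over the current stage. This value is nonnegative except at the last cycle of the stage. After the first cycle with $W_j\in[w,2w)$, there are therefore at most $339$ further such cycles, apart from the last cycle. This proves (a).

Proposition 3.4(a) gives
$$\frac\varepsilon{24}\le W_k\le14(\Delta_{k-1}-\Delta_k)+\frac{W_{k-1}}2+\frac\varepsilon{12}.\tag{12}$$
By induction, $W_k\le30\Delta_0$.

We claim that a stage that ends by doubling $\Lambda$ contains a cycle $j$ with $W_j<\Delta_{j-1}/3$. Suppose not. Then $\varepsilon/12<W_i/4$ throughout the stage. Summing (12) over $j<i\le k$, for any $j\le k$ in the stage, gives
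$$\frac14\sum_{j<i\le k}W_i\le14\Delta_j+\frac{W_j}2\le\frac{85}2W_j.$$
So $U$ stays nonnegative, a contradiction.

For such a cycle $j$, Proposition 3.4(b) gives
$$\tfrac23\Delta_{j-1}<d\sqrt{\Delta_{j-1}/(3\Lambda)},$$
where $d$ is the distance to $X^*$ of a center with gap at most $\Delta_{j-1}$. Thus $\Lambda\Delta_{j-1}<\frac34d^2$. Under strong convexity, $d^2\le2\Delta_{j-1}/\mu$, so the doubled parameter is less than $3/\mu$. This proves (c).

In general, $d\le D$. Induction in (12), starting at $j$, gives $W_k\le30\Delta_{j-1}\le60D^2/(2\Lambda)$ for all $k\ge j$. This proves the last bound in (b) for every stage after the first. In the first stage it follows from $\lambda_0\Delta_0\le D^2$. ∎

To count exceptional rounds without strong convexity, we need a lower bound on the slope of distant cuts. Fix $R\ge D$ and $G>0$ such that
$$\|f'(z)\|\ge G\quad\text{whenever }\|z-c\|\ge R\text{ for some }c\in S_0.\tag{13}$$
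The choice $R=2D$, $G=\Delta_0/D$ always works. Indeed, such a point $z$ lies outside $S_0$, and convexity gives $\|f'(z)\|\ge(f(z)-f_*)/\|z-x_*\|\ge\Delta_0/D$ for $x_*\in X^*$.

**Theorem 3.6.** *Let $(M,L)$ be any admissible pair. Let $T$ be the number of bundle steps performed until $f(\hat x_k)-f_*\le\varepsilon$.*

*(a) If $f$ is $\mu$-strongly convex, with $0<\mu\le1/\lambda_0$, then*
$$T=O\left(\Big(\sqrt{\frac L\mu}+\operatorname{Log}\frac1{\mu\lambda_0}\Big)\operatorname{Log}\frac{\Delta_0}\varepsilon+\frac{M^2}{\mu\varepsilon}\right).$$

*(b) In general, let $L_0>0$ be such that $(M+G/8,L_0)$ is admissible. Then*
$$T=O\left(D\sqrt{\frac L\varepsilon}+\frac{M^2D^2}{\varepsilon^2}+\operatorname{Log}^2\frac{R^2}{\lambda_0\varepsilon}+K\right),\qquad K:=\Big(\frac{L_0D}G\Big)^2\operatorname{Log}\frac{L_0D^2}{\lambda_0G^2}.$$

*Proof.* A cycle with $N$ complete rounds performs at most $2N+1$ bundle steps. Its input $\delta_1$ is at least $\max\{W_{k-1}/4,\varepsilon/24\}$. So the terms $\log_2(W_k/\delta_1)$ in Proposition 3.4(c) telescope to $O(\operatorname{Log}(\Delta_0/\varepsilon))$ plus at most $2$ per cycle.

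Write $\Lambda_k$ for the parameter of cycle $k$ and $E_{\rm tot}$ for the total number of exceptional rounds. Then
$$T=O\Big(\operatorname{Log}\frac{\Delta_0}\varepsilon+\Sigma+E_{\rm tot}\Big),\qquad\Sigma:=\sum_k\Big(1+\sqrt{L\Lambda_k}+\frac{M^2\Lambda_k}{W_k}\Big).\tag{14}$$
Group the cycles by their parameter $\Lambda\in\{2^j\lambda_0\}$ and by the value $w\in\{2^j\varepsilon/24\}$ with $W_k\in[w,2w)$. By Lemma 3.5(a), each group has $O(1)$ cycles.

(a) Summing over $\Lambda\le3/\mu$ and $w\le30\Delta_0$ bounds $\Sigma$ by the stated expression.

In a blocked round with $\bar\lambda_i\ge1/\mu$, strong convexity, (5) and Lemma 3.2(b) give
$$\tilde e_i\ge\frac\mu2\bar\lambda_i^2\|a_i\|^2\ge4\Lambda\|a_i\|^2\ge4e_i.$$
Such a round is not exceptional. Every blocked round doubles $\bar\lambda$, so $E_{\rm tot}=O(\operatorname{Log}(1/(\mu\lambda_0)))$.

(b) Sum first over $\Lambda\le60D^2/w$ and then over $w\ge\varepsilon/24$. This gives
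$$\Sigma=O\Big(\operatorname{Log}^2\frac{D^2}{\lambda_0\varepsilon}+D\sqrt{\frac L\varepsilon}+\frac{M^2D^2}{\varepsilon^2}\Big).$$
Since $\Delta_0\le D^2/\lambda_0$, it only remains to bound $E_{\rm tot}$.

There are $O(\operatorname{Log}(R^2/(\lambda_0\varepsilon)))$ blocked rounds with $\bar\lambda_i<3R^2/\varepsilon$. Consider any other exceptional round $i$, belonging to cycle $k$. By (5), its long step has squared length
$$\bar\lambda_i^2\|a_i\|^2\ge8\bar\lambda_iB_i\ge\bar\lambda_i\varepsilon/3\ge R^2.$$
So $\|g_i\|\ge G$ by (13). Moreover, $\tilde e_i<2e_i\le2W_k$.

Apply Lemma 3.1(b) with the pair $(M+G/8,L_0)$, first to $\ell_i$ and the constant cut $f_*$, and then to $\ell_i$ and $A_i$. We obtain
$$G\le2M+\frac G4+2\sqrt{L_0(\Delta_{k-1}+2W_k)},\qquad\|g_i-a_i\|^2=O(M^2+G^2+L_0W_k).\tag{15}$$

Let $\eta=G^2/(16L_0)$, and call cycle $k$ *high* if $\Delta_{k-1}+2W_k>\eta$. If the cycle is not high, then $L_0W_k\le G^2$, and the first inequality of (15) forces $G\le8M$. Hence $\|g_i-a_i\|=O(M)$ in that case. By Proposition 3.4(d), the number of exceptional rounds under consideration is therefore
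$$O\Big(\Sigma+\sum_{k\text{ high}}\Big(L_0\Lambda_k+\frac{G^2\Lambda_k}{W_k}\Big)\Big).$$

For a high cycle with parameter $\Lambda$, Proposition 3.4(b) and Lemma 3.5(b) give
$$\eta<3W_k+D\sqrt{W_k/\Lambda}\le25D\sqrt{W_k/\Lambda}.$$
Hence
$$\frac{\Lambda\eta^2}{625D^2}<W_k\le\frac{60D^2}\Lambda.$$
Only stages with $\Lambda=O(D^2/\eta)$ can therefore contain high cycles, and there are $O(\operatorname{Log}(D^2/(\lambda_0\eta)))$ such stages.

By Lemma 3.5(a), each of these stages has $O(\operatorname{Log}(D^2/(\Lambda\eta)))$ high cycles, and the sum of $\Lambda/W_k$ over them is $O(D^2/\eta^2)$. The stage thus contributes
$$O\Big(\frac{L_0D^2}\eta+\frac{G^2D^2}{\eta^2}\Big)=O\big((L_0D/G)^2\big).$$
The sum over all high cycles is $O(K)$, and (14) proves (b). ∎

The theorem holds for all admissible pairs at once, so it also covers Hölder smoothness.

**Corollary 3.7.** *Suppose that $\|f'(u)-f'(v)\|\le H\|u-v\|^\nu$ for all $u\ne v$, where $\nu\in[0,1]$. Then*
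$$T=O\left(\Big(\frac{HD^{1+\nu}}\varepsilon\Big)^{\frac2{1+3\nu}}+\operatorname{Log}^2\frac{R^2}{\lambda_0\varepsilon}+K\right),$$
*with $K$ independent of $\varepsilon$.*

*Proof.* For every $\rho>0$, the pair $(H\rho^\nu/2,\,H\rho^{\nu-1})$ is admissible. Let $P=(HD^{1+\nu}/\varepsilon)^{2/(1+3\nu)}$ and take $\rho=DP^{-3/2}$. The first two terms of Theorem 3.6(b) become $P$ and $P/4$.

If $\nu>0$, take $L_0=H\rho_0^{\nu-1}$, where $H\rho_0^\nu=G/4$. If $\nu=0$, any $L_0>0$ works. Neither choice depends on $\varepsilon$. ∎

*Remark on the parameters.* For a smooth strongly convex function, any secant quotient $\lambda_0=\|u-v\|/\|f'(u)-f'(v)\|$ lies in $[1/L,1/\mu]$. With this choice, Theorem 3.6(a) reads
$$T=O\big(\sqrt{L/\mu}\,\operatorname{Log}(\Delta_0/\varepsilon)\big).$$
The doubling of $\bar\lambda$ in blocked rounds serves only to reach the threshold $1/\mu$ or $3R^2/\varepsilon$, and it can be switched off afterwards. For example, if $\mu$ is known, all long steps may use the constant stepsize $24/\mu$.

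*Remark on the constant $K$.* Part (a) is uniform over its function class. The constant in part (b) depends on the slope of $f$ far from $X^*$, so part (b) is not a uniform accelerated bound over all convex functions. If $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, then $G$ in (13) can be taken arbitrarily large by increasing $R$. One can then make $K\le1$, and the price appears only inside the logarithm.

For a fixed contraction parameter, the convex bound of [1] is $Ld_0^2/\varepsilon+M^2d_0^2/\varepsilon^2$ up to logarithmic factors, where $d_0=\operatorname{dist}(x_0,X^*)$. Theorem 3.6 replaces the smooth term by its square root, with $D$ in place of $d_0$. It likewise replaces the factor $L/\mu$ in the known strongly convex bounds by $\sqrt{L/\mu}$. Corollary 3.7 lowers the exponent $2/(1+\nu)$ of [5] to the optimal $2/(1+3\nu)$. These orders were already known for the modified methods of [6, 8, 9, 18]. Here they are obtained with the unmodified subproblem (2).

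## 4. Conclusion

Adapting the prox stepsize can change the order of complexity of the TwoCuts method. With long and short stepsizes, a simple descent test and polylogarithmically many resets, the standard update is optimally accelerated on smooth strongly convex problems. On convex problems it is accelerated up to an additive constant. Each step costs one oracle call and $O(n)$ arithmetic operations. The results are theoretical, and no numerical experiments are reported.

Three questions remain open. We do not know whether $K$ can be removed in general. The proof uses that $c-\lambda a$ traces a line, so it does not cover a general composite term. Finally, we do not settle the question of [5] for a fixed stepsize and the classical descent test.

## Appendix A. Technical results

**Proof of Lemma 3.1.** For fixed $v$ and $w$, the convex function $t\mapsto f(v+tw)$ is locally Lipschitz, and its derivative equals $\langle f'(v+tw),w\rangle$ almost everywhere. By (A3),
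$$f(v+w)-\ell_f(v+w;v)=\int_0^1\langle f'(v+tw)-f'(v),w\rangle\,dt\le2M\|w\|+\frac L2\|w\|^2.$$
This proves (a).

For (b), let $c$ be the point at which the errors are measured. In the same way,
$$f(c+w)+f(c-w)-2f(c)=\int_0^1\langle f'(c+tw)-f'(c-tw),w\rangle\,dt\le2M\|w\|+L\|w\|^2.$$
Bound $f(c+w)$ below by the first cut and $f(c-w)$ by the second. This gives
$$\langle g_1-g_2,w\rangle\le e_1+e_2+2M\|w\|+L\|w\|^2.$$
We may assume $g_1\ne g_2$. Taking $w$ of length $t$ in the direction of $g_1-g_2$ yields
$$\|g_1-g_2\|\le2M+\frac{e_1+e_2}t+Lt.$$
The infimum over $t>0$ gives (b). ∎
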